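# Audited Group Search: Near-Greedy Attribution in Near-Linear Evaluations for Monotone Submodular-plus-Supermodular Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy attribution orders $m$ image regions using $\Theta(m^2)$ model evaluations. PhaseWin saves most of these on a model with diminishing returns but few on a model with increasing returns. We ask whether increasing returns really make greedy search expensive. We measure an ordering by its *regret*: the total gain it forgoes against the best choice available at each of its steps. Suppose the score is the sum of a monotone submodular and a monotone supermodular function, and only the sum can be evaluated, exactly. We give a randomized search whose expected regret is at most an $\varepsilon$ fraction of the full score, using $O(\varepsilon^{-1}m\log^7 m)$ evaluations in expectation. For $1/m\le\varepsilon\le10^{-3}$ this is optimal up to the logarithmic factor, already for purely submodular or purely supermodular scores. If the two parts can be evaluated separately, a deterministic search is near-greedy at every step with $O(\varepsilon^{-1}m\log^2 m)$ evaluations. Two stronger goals remain quadratic: being near-greedy at every step given only the sum, and retaining a constant fraction of exact greedy's insertion AUC on every monotone supermodular score.

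## 1. Introduction

Search-based attribution explains a prediction by inserting image regions one at a time. LiMA [1] and Visual Precision Search (VPS) [2] always insert the region that raises a score the most. Finding that region by rescoring all candidates makes the cost quadratic.

PhaseWin, by Gu et al. [3], lowers the cost by relying on cached gains. Its experiments show a marked contrast. On MS COCO with 50 regions, the average number of evaluations falls from 2549 to 537 for Grounding DINO, but only from 2548 to 2184 for Florence-2. The authors attribute this to the nearly supermodular behavior of Florence-2. They also describe real networks as mixing redundancy with synergy.

A small example shows the difficulty. Give the regions unknown labels $1,\dots,m$, and let

$$\operatorname{pre}(T)=\max\{i\ge0:\{1,\dots,i\}\subseteq T\}.$$

This score is monotone and supermodular. At each greedy step exactly one region has positive gain, and at all earlier steps its gain was zero. Cached gains do not locate it, and a small random sample usually misses it. This suggests a question:

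> ***Do increasing returns make greedy choices expensive to find, or do they only defeat caching?***

When the aim is small total regret, they only defeat caching. Our algorithm, **Audited Group Search (AGS)**, watches how the gains of *groups* of regions change and looks inside a group only when its gain moves. Redundancy and synergy can cancel within a group and hide an important region. However, a hidden region must typically interact strongly with random groups, so selecting it spends part of a bounded interaction budget. Occasional audits with smaller groups select such regions often enough to bound the total loss.

Our contributions are the following.

- **A near-linear search for mixed returns.** For monotone submodular-plus-supermodular scores, AGS has small regret on all prefixes simultaneously. It needs neither the decomposition nor a curvature bound.
- **A stepwise guarantee under separate access.** A deterministic variant covers the VPS score whenever the model response is monotone and known to be submodular or supermodular.
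- **Lower bounds.** The cost of AGS is optimal up to logarithmic factors, and two natural strengthenings of its guarantee require $\Omega(m^2)$ evaluations.

## 2. Related Work

**Search-Based Attribution.** The extended version of PhaseWin [4] proves that the VPS score is submodular only if it is modular. It instead assumes that the score is a submodular function of which of $q$ blocks are touched, plus a residual with small gains. For a fixed window size it then obtains $O(qm)$ evaluations. Our results assume no block structure and allow the entire score to come from synergy.

**Accelerated Greedy Algorithms.** Lazy evaluation [5], decreasing thresholds [6], sampling [7] and linear-time methods [8] accelerate greedy search for submodular functions. Extensions such as [9, 10] have guarantees that degrade with a submodularity ratio, which is at most $1/m$ for $\operatorname{pre}$. Bai and Bilmes [11] study our class under the name *BP functions*. They bound the approximation ratio of ordinary greedy search in terms of curvature, and show that the optimum is inapproximable without such restrictions. We know of no earlier subquadratic method with small greedy regret on all BP functions, or even on all monotone supermodular functions.

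**Techniques.** Group testing for large changes comes from data streams [12], and dyadic partial sums are standard in continual counting [13]. Both use linear measurements, whereas a group's gain is not the sum of its members' gains. Our audits address this difference. Their analysis is similar in spirit to correlation rounding [14], where conditioning consumes a bounded potential. One of our lower bounds uses the hidden-set construction of Svitkina and Fleischer [15].

## 3. Method

### 3.1 Revisiting the Greedy Target

Let $V$ be a set of $m\ge2$ regions. Set functions vanish on $\emptyset$, and $F(U\mid S)=F(S\cup U)-F(S)$. One evaluation returns the exact value of $F$ on any chosen set. A function is *submodular* if $F(e\mid S)$ is nonincreasing in $S\not\ni e$, and *supermodular* if it is nondecreasing.

Call $F$ **hybrid** if $F=G+H$, where $G$ is monotone supermodular and $H$ is monotone submodular. We assume $F(V)>0$.

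Up to an additive constant, the VPS score of a response $f$ is $f+f^\#$, where $f^\#(S)=f(V)-f(V\setminus S)$. The map $f\mapsto f^\#$ is linear, preserves monotonicity, and exchanges submodularity with supermodularity. Hence the VPS score of every hybrid response is hybrid. If $f$ is purely of one kind, the two parts are $f$ and $f^\#$, which come from separate forward passes.

For an ordering $a_1,\dots,a_m$ with prefixes $S_j$, define

$$r_j=\max_{e\notin S_j}F(e\mid S_j)-F(a_{j+1}\mid S_j),\qquad \mathrm{Reg}_k=\sum_{j=0}^{k-1}r_j,\qquad Z_k=F(S_k)+\frac km F(V).$$

Regret is measured along the ordering's own path, and $Z_k$ is the scale against which we compare it. The insertion AUC, with equal region areas, is $\frac1m\sum_{j=1}^mF(S_j)$.

### 3.2 Audited Group Search

Fix $\varepsilon\in[1/m,1]$ and set

$$L=\lceil\log_2m\rceil+1,\qquad \alpha=\frac{\varepsilon}{2L},\qquad R=\lceil\log_{4/3}(24L^2m^4)\rceil .$$

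The search runs in phases. Phase $k=2^K$ starts with $k$ selected regions and adds $\min(k,m-k)$ more. Inside it we use local time, $T_j=S_{k+j}$. Let $\delta=\alpha Z_k/(8L^2k)$, let $p$ be the largest integer power of two not exceeding $\alpha k/(64L^2m)$, and put $p_\ell=2^{-\ell}p$.

**Pieces.** At step $j$ and *level* $i<K$, let $j_i=2^i\lfloor j/2^i\rfloor$.

- Cut $[0,j_i]$ into intervals of decreasing length according to the binary expansion of $j_i$. An interval of length $2^\ell$ is a *dyadic piece* of rank $\ell$.
- If $j_i<j$, add the *tail* $[j_i,j]$ as a piece of rank $i$.

There are at most $L$ pieces. All have rank at least $i$, and at most two share a rank. A piece $B=[s,t]$ of rank $\ell$ satisfies

$$j-t<2^\ell,\qquad j-s<2^{\ell+1}.\tag{1}$$

Its *drift* on a group $U\subseteq V\setminus T_t$ is $D_B(U)=F(U\mid T_t)-F(U\mid T_s)$. Summing over the pieces gives $F(e\mid T_j)=F(e\mid T_0)+\sum_BD_B(e)$.

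**Sketching a piece.** Write $p_\ell=2^{-d}$ and repeat the following $R$ times independently.

1. Give each region outside $T_t$ a uniformly random binary string of length $d+2L$. A *cell* of depth $h\ge d$ consists of the regions with a given prefix of length $h$. A cell $U$ is *positive* if $|D_B(U)|>\delta$.
2. Test all cells of depth $d$. Whenever a tested cell above the last depth is positive, test its two children.
3. For each member $e$ of a positive tested cell at the last depth, *record* the exact value $D_B(e)$.

A dyadic piece is sketched once, on first use, and keeps its records. A tail is sketched afresh each time.

**Nominating a region.** At level $i<K$, the estimate $\hat x(e)$ is $F(e\mid T_0)$ plus the recorded drifts of $e$ on the current pieces. Take an unselected region of largest estimate and record all its drifts, which makes its estimate exact. If the estimate fell by at most $L\delta$, nominate the region. Otherwise repeat. At level $K$, nominate a region of largest gain by a full scan.

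> **Algorithm 1: Audited Group Search**
>
> 1. Evaluate $F(V)$ and select the first region by a full scan.
> 2. For each $k=2^K<m$ in increasing order, evaluate all gains $F(e\mid S_k)$. Then repeat $\min(k,m-k)$ times:
>    - Draw an independent $\lambda\in\{0,\dots,K\}$ with $\Pr[\lambda\ge i]=2^{-i}$.
>    - Compute the nominees of levels $0,\dots,\lambda$, in this order.
>    - Select the nominee of largest true gain, preferring lower levels in ties.

The levels above zero are the audits. They use smaller groups, cost more, and run less often.

### 3.3 Theory Analysis

We first record what small regret provides. Part (ii) is the classical argument of [16] with error terms.

**Proposition 3.1.** *Every ordering of a hybrid score $F$ has the following properties.*

*(i) With suitable tie-breaking, it is an exact greedy ordering of a hybrid score $F'$ with $0\le F'-F\le\mathrm{Reg}_m$.*

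*(ii) If $F$ is submodular, then $F(S_k)\ge(1-1/\mathrm e)\max_{|T|\le k}F(T)-\mathrm{Reg}_k$.*

*(iii) If $F$ is supermodular and another ordering has gains $g_1,g_2,\dots$, then $F(S_k)\ge\sum_{i\le k}\min(g_1,\dots,g_i)-\mathrm{Reg}_k$.*

Our main result is the following.

**Theorem 3.1 (Regret Guarantee).** *Let $F$ be hybrid and $\varepsilon\in[1/m,1]$. AGS evaluates only $F$, makes $O(\varepsilon^{-1}m\log^7m)$ evaluations in expectation, and satisfies*

$$\mathbb E\Big[\max_{1\le k\le m}\frac{\mathrm{Reg}_k}{Z_k}\Big]\le\varepsilon .$$

*In particular, $\mathbb E\,\mathrm{Reg}_m\le2\varepsilon F(V)$.*

When the two parts are visible separately, their changes cannot cancel and no audits are needed.

**Theorem 3.2 (Stepwise Guarantee).** *Let $F=G+H$ be hybrid, with $G$ and $H$ separately evaluable, and let $\varepsilon\in[1/m,1]$. A deterministic algorithm with $O(\varepsilon^{-1}m\log^2m)$ evaluations ensures, for every $j$,*

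$$F(a_{j+1}\mid S_j)\ge(1-\varepsilon)\max_{e\notin S_j}F(e\mid S_j)-\frac{\varepsilon F(V)}m.\tag{2}$$

*If $H=0$, it ensures $r_j\le\varepsilon F(V)/m$.*

**Remark 3.1.** Suppose $F$ is monotone supermodular and every choice of exact greedy wins by more than $\varepsilon F(V)/m$. Then this algorithm returns exactly the greedy ordering.

Appendix A proves Proposition 3.1 and Theorem 3.1. Appendix B proves Theorem 3.2.

## 4. Limits of Acceleration

The dependence on $m$ and $\varepsilon$ cannot be improved beyond logarithmic factors.

**Theorem 4.1 (Cost of Small Regret).** *Let $m\ge80$ and $0<\varepsilon\le10^{-3}$. A randomized algorithm with $\mathbb E\,\mathrm{Reg}_m\le\varepsilon F(V)$ on every monotone supermodular score needs $\Omega(m\min\{m,1/\varepsilon\})$ expected evaluations on some such score. The same holds for monotone submodular scores.*

The next result explains why Theorem 3.1 is stated for total regret.

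**Theorem 4.2 (Two Quadratic Barriers).**

*(a) Suppose a randomized algorithm evaluates only $F$ and, on every hybrid score, satisfies (2) at all steps with $\varepsilon=1/10$, with probability at least $2/3$. Then it needs $\Omega(m^2)$ evaluations in the worst case.*

*(b) Let $m$ be a sufficiently large multiple of four. For every randomized algorithm making at most $m^2/100$ evaluations, there is a monotone supermodular score on which, with probability at least $0.9$, its insertion AUC is $O(\log m/m)$ times that of exact greedy.*

Appendix C proves both theorems. The table summarizes the results for $1/m\le\varepsilon\le10^{-3}$, with tildes hiding powers of $\log m$.

| Goal | Monotone scores and access | Evaluations |
|---|---|---|
| Expected regret at most $\varepsilon F(V)$ | Submodular, supermodular or hybrid; sum only | $\tilde\Theta(m/\varepsilon)$ |
| Inequality (2) at every step | Hybrid; parts separately | $O(\varepsilon^{-1}m\log^2m)$ |
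| Inequality (2) at every step | Hybrid; sum only | $\Theta(m^2)$ |
| Constant fraction of greedy's AUC | Supermodular | $\Theta(m^2)$ |

## 5. Conclusion

Up to logarithmic factors, small greedy regret costs the same under diminishing returns, increasing returns, and an unknown sum of the two. Supermodularity by itself is therefore no obstacle to this kind of acceleration.

The results are asymptotic, and we report no experiments. With our constants, AGS gives no saving at 50 or 100 regions, and real networks need not be exactly hybrid. We leave open the sharp logarithmic factors, and whether the additive term in (2) can be removed at near-linear cost.

## References

1. R. Chen et al. Less is more: Fewer interpretable region via submodular subset selection. ICLR, 2024.
2. R. Chen et al. Interpreting object-level foundation models via visual precision search. CVPR, 2025.
3. Z. Gu, R. Chen, J. Zhang, Y. Hu, H. Zhang, X. Cao. PhaseWin search framework enable efficient object-level interpretation. arXiv:2511.10914.
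4. Z. Gu, J. Zhang, L. Liu, X. Cao, H. Zhang. PhaseWin: An efficient search algorithm for faithful visual attribution. arXiv:2606.18008.
5. M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. Optimization Techniques, 1978.
6. A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.
7. B. Mirzasoleiman et al. Lazier than lazy greedy. AAAI, 2015.
8. W. Li, M. Feldman, E. Kazemi, A. Karbasi. Submodular maximization in clean linear time. NeurIPS, 2022.
9. A. Kuhnle, J. D. Smith, V. Crawford, M. Thai. Fast maximization of non-submodular, monotonic functions on the integer lattice. ICML, 2018.
10. C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity. ICML, 2019.
11. W. Bai, J. Bilmes. Greed is still good: Maximizing monotone submodular+supermodular (BP) functions. ICML, 2018.
12. G. Cormode, S. Muthukrishnan. What's new: Finding significant differences in network data streams. IEEE/ACM Trans. Networking, 2005.
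13. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
14. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
15. Z. Svitkina, L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.
16. G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.
17. W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## Appendix A. Full Proof of the Regret Guarantee

### A.1 Proof of Proposition 3.1

(i) Take $F'(T)=F(T)+\sum_jr_j\mathbf 1[S_{j+1}\subseteq T]$. The added terms are monotone supermodular. At $S_j$ they raise the gain of $a_{j+1}$ by $r_j$ and change no other gain.

(ii) Let $O=\max_{|T|\le k}F(T)$. Submodularity gives $O-F(S_{j+1})\le(1-1/k)(O-F(S_j))+r_j$. Iterate this inequality.

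(iii) Let $e$ be the first region of the other ordering outside $S_j$. Its position is at most $j+1$ and its predecessors lie in $S_j$. Thus $F(e\mid S_j)\ge\min(g_1,\dots,g_{j+1})$. Sum over $j<k$. ∎

### A.2 The Interaction Budget

For pairwise disjoint $A,U,S$, define

$$I_M(A,U\mid S)=M(U\mid S\cup A)-M(U\mid S).$$

This is symmetric in $A$ and $U$ and obeys the chain rule

$$I_M(A\cup A',U\mid S)=I_M(A,U\mid S)+I_M(A',U\mid S\cup A).$$

For supermodular $M$ it is nonnegative, and hence nondecreasing in both $A$ and $U$.

Fix a supermodular $M$, a set $T_0$, and an ordering $b_0,b_1,\dots$ of $N=V\setminus T_0$. Put $T_{j+1}=T_j+b_j$ and

$$w(b_j)=M(b_j\mid T_j)-M(b_j\mid T_0)\ge0,\qquad W=\sum_{e\in N}w(e)=M(N\mid T_0)-\sum_{e\in N}M(e\mid T_0).$$

The total $W$ does not depend on the ordering.

A *$q$-sample* of a set keeps each element independently with probability $q$. For $X$ a $q$-sample of $V\setminus(T_j+e)$, let

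$$\varphi_j(e,q)=\mathbb E_X\,I_M(e,X\mid T_j),\qquad \Gamma_j(q)=\varphi_j(b_j,q).$$

The function $\varphi_j(e,q)$ is nondecreasing in $q$.

**Lemma A.1.** *For every ordering, every $U\subseteq N$ and every $q\le1/2$,*

$$\sum_{j:\,b_j\notin U}I_M(b_j,U\setminus T_j\mid T_j)\le\sum_{e\in U}w(e),\tag{3}$$

$$\sum_j\Gamma_j(q)\le2qW.\tag{4}$$

*Proof.* For $b_j\notin U$, the summand in (3) is $[M(T_{j+1}\cup U)-M(T_j\cup U)]-M(b_j\mid T_j)$. The bracket vanishes for $b_j\in U$, so the brackets telescope. The left side of (3) therefore equals

$$M(V)-M(T_0\cup U)-\sum_{b_j\notin U}M(b_j\mid T_j)=\sum_{b_j\in U}M(b_j\mid T_j)-M(U\mid T_0).$$

Since $M(U\mid T_0)\ge\sum_{e\in U}M(e\mid T_0)$, this proves (3). Averaging (3) over a $q$-sample $U$ of $N$ gives $(1-q)\sum_j\Gamma_j(q)\le qW$, which implies (4). ∎

All summands are nonnegative, so both bounds also hold for an initial segment of an ordering.

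In A.3–A.5 we condition on the start of a phase and take $M=G-H$. This function is supermodular. Since $I_G\ge0\ge I_H$, we also have $|I_F|\le I_M$.

### A.3 What a Sketch Can Miss

For the analysis, imagine that each step runs *all* levels in order, then draws $\lambda$ and discards the work above level $\lambda$. This does not change the distribution of the actual run.

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-1/(8Lm^2)$ on which the following holds. At every step $j$ and level $i<K$, throughout the nomination, every $e\notin T_j$ satisfies*

$$F(e\mid T_j)-\hat x(e)\le L\delta+P_j+2L\,\varphi_j(e,p_i),\tag{5}$$

*where*

$$P_j=4\sum_{\ell<K}\ \sum_{\substack{0\le u<j\\ j-u<2^{\ell+1}}}\Gamma_u(p_\ell).$$

*Moreover, $\sum_jP_j\le16LpW$ on every run.*

*Proof.* Consider a sketch of a piece $B=[s,t]$ of rank $\ell$. Let $A=T_t\setminus T_s$ and $e\notin T_t$. In one repetition the largest cell containing $e$ is $X+e$, where $X$ is a $p_\ell$-sample of $V\setminus(T_t+e)$. Put $J=I_M(A+e,X\mid T_s)$.

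Every cell containing $e$ has the form $U+e$ with $U\subseteq X$. By the chain rule,

$$|D_B(U+e)-D_B(e)|=|I_F(A,U\mid T_s+e)|\le I_M(A,U\mid T_s+e)\le I_M(A+e,U\mid T_s)\le J .$$

If $|D_B(e)|>\delta+J$, all these cells are positive and $D_B(e)$ is recorded.

Let $\theta$ be the least number with $\Pr_X[J\le\theta]\ge1/4$. It depends only on $T_s,T_t,e,\ell$. Let $\mathcal E$ be the event that, for every sketch and every $e$, some repetition has $J\le\theta$. The phase has at most $3mL$ sketches, each with fresh randomness. Thus $\mathcal E$ fails with probability at most $3m^2L(3/4)^R\le1/(8Lm^2)$. On $\mathcal E$, every unrecorded drift satisfies $|D_B(e)|\le\delta+\theta$.

Now fix the realized run, and suppose that $B$ is used at step $j$ and $e\notin T_j$. We bound the number $\theta$ using an auxiliary sample $X$, independent of the run.

By (1), $X$ avoids $T_j\setminus T_t$ with probability at least $1-2^\ell p_\ell\ge1/2$. Conditioned on this, $X$ is a $p_\ell$-sample of $V\setminus(T_j+e)$, and

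$$J\le I_M\big((T_j\setminus T_s)+e,X\mid T_s\big)=\sum_{u=s}^{j-1}I_M(b_u,X\mid T_u)+I_M(e,X\mid T_j).$$

The conditional mean of the right side is at most

$$\mu=\sum_{u=s}^{j-1}\Gamma_u(p_\ell)+\varphi_j(e,p_\ell).$$

Markov's inequality gives $\Pr_X[J\le2\mu]\ge\frac12\cdot\frac12$, so $\theta\le2\mu$.

The left side of (5) is the sum of the unrecorded drifts of $e$. There are at most $L$ pieces, at most two per rank, and all have $p_\ell\le p_i$. Summing $\delta+2\mu$ over them and using (1) proves (5).

Finally, each $\Gamma_u(p_\ell)$ occurs in $P_j$ for at most $2^{\ell+1}$ values of $j$. By (4), each rank contributes at most $4\cdot2^{\ell+1}\cdot2p_\ell W=16pW$ to $\sum_jP_j$. ∎

### A.4 Audits Bound the Regret

**Lemma A.3.** *The regret $\rho_k$ incurred in phase $k$ satisfies*

$$\mathbb E\rho_k\le2L^2k\delta+32L^2pW+\alpha Z_k/4 .$$

*Proof.* At step $j$, let $e_0,\dots,e_K$ be the nominees and let $v_i=\max_{i'\le i}F(e_{i'}\mid T_j)$. Then $v_K$ is the largest available gain, so the regret of the step is at most $\sum_{i<K}(v_{i+1}-v_i)$. Define

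$$\psi_{j,i}=\varphi_j(e_{i+1},p_i)\,\mathbf 1[v_{i+1}>v_i].$$

With the estimates at the start of its last pass, level $i$ ensures $v_i\ge\hat x(e)-L\delta$ for every unselected $e$. Apply this and (5) to $e=e_{i+1}$. On $\mathcal E$ we obtain

$$v_{i+1}-v_i\le2L\delta+P_j+2L\psi_{j,i}.\tag{6}$$

If $v_{i+1}>v_i$ and $\lambda=i+1$, the selected region is $e_{i+1}$, and so $\Gamma_j(p_i)=\psi_{j,i}$. The draw $\lambda$ is independent of the history and the nominees, and $\Pr[\lambda=i+1]\ge2^{-i-2}$. Hence $\mathbb E\psi_{j,i}\le2^{i+2}\,\mathbb E\Gamma_j(p_i)$. By (4),

$$\sum_j\mathbb E\psi_{j,i}\le2^{i+2}\cdot2p_iW=8pW .$$

Sum (6) over $i$ and $j$. Its right side is always nonnegative, so

$$\mathbb E[\rho_k\mathbf 1_{\mathcal E}]\le L\,(2Lk\delta+16LpW+16LpW).$$

On every run, $\rho_k\le kF(V)\le mZ_k$. The complement of $\mathcal E$ therefore contributes at most $Z_k/(8Lm)\le\alpha Z_k/4$. ∎

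### A.5 Evaluation Complexity

**Lemma A.4.** *Phase $k$ makes $O(m+L^2k/p+L^3W/\delta)$ evaluations in expectation.*

*Proof.* We count only the work actually performed.

*Dyadic pieces.* Given the history, a cell of depth $h$ in a sketch of $[s,t]$ is a $2^{-h}$-sample of $V\setminus T_t$. By Markov's inequality and the chain rule, the expected number of positive cells at that depth is at most

$$\frac{2^h}{\delta}\sum_{u=s}^{t-1}\Gamma_u(2^{-h}).\tag{7}$$

Dyadic pieces of one rank cover disjoint sets of steps, so (4) bounds the sum of (7) over them by $2W/\delta$. Each rank uses $2L+1$ depths and has $O(k/p)$ initial cells in total.

At the last depth, the number of recorded regions is at most the number of positive cells plus the number of regions that share their whole string with another. The latter has mean at most $m^22^{-2L}\le1$ per repetition. Each test or record costs $O(1)$ evaluations. Over $R=O(L)$ repetitions and at most $L$ ranks, the cost is $O(L^2k/p+L^3W/\delta)$.

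*Tails.* Each step is covered by at most $2^i$ tails of rank $i$. Each such tail is sketched with probability $2^{-i}$, independently of the history that determines it. The same bound therefore holds in expectation.

*Nominations.* A pass costs $O(L)$ evaluations. The expected number of successful passes is at most $2k$. A failed pass records a previously unrecorded drift of absolute value greater than $\delta$. Applying (3) to singletons gives

$$\sum_u\sum_{e\notin T_{u+1}}I_M(b_u,e\mid T_u)\le W .$$

Thus the dyadic pieces of one rank have at most $W/\delta$ such drifts. So do the sketched tails of one rank, in expectation. Nominations cost $O(Lk+L^2W/\delta)$.

*Full scans.* There is one at the start of the phase, and the expected number of further scans is at most $k2^{-K}=1$. ∎

### A.6 Proof of Theorem 3.1

Let $Y_k$ be the sum of $\rho_{k'}/Z_{k'}$ over the phases $k'<k$. The first selection has no regret and $Z_k$ is nondecreasing, so $\mathrm{Reg}_k\le Y_kZ_k$.

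For $e\notin S_k$ and $j<k$,

$$H(e\mid S_k)\le H(e\mid S_j)\le F(e\mid S_j)\le F(a_{j+1}\mid S_j)+r_j .$$

Averaging over $j$ gives $H(e\mid S_k)\le(F(S_k)+\mathrm{Reg}_k)/k$. The budget of phase $k$ therefore satisfies

$$W\le G(V)+\sum_{e\notin S_k}H(e\mid S_k)\le\frac mk(1+Y_k)Z_k.\tag{8}$$

Substitute (8) and the values of $p$ and $\delta$ into Lemma A.3. Conditioned on the start of the phase,

$$\mathbb E\rho_k\le\frac{\alpha Z_k}4+\frac{\alpha(1+Y_k)Z_k}2+\frac{\alpha Z_k}4\le\alpha(1+Y_k)Z_k .$$

Hence $\mathbb E[1+Y_{2k}]\le(1+\alpha)\,\mathbb E[1+Y_k]$. There are at most $L$ phases, so the final value $Y$ satisfies $\mathbb EY\le\exp(\varepsilon/2)-1\le\varepsilon$.

For $k<j\le\min(2k,m)$ we have $\mathrm{Reg}_j\le Y_{2k}Z_k\le YZ_j$. This proves the regret bound.

By Lemma A.4 and (8), the conditional expected cost of phase $k$ is $O(\varepsilon^{-1}mL^6(1+Y_k))$. Taking expectations and summing over phases gives $O(\varepsilon^{-1}mL^7)$. ∎

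## Appendix B. Search with Separate Access

We prove Theorem 3.2. Let $D=\lceil\log_2m\rceil$, $\eta=\varepsilon F(V)/(2m)$ and $\delta=\eta/D$.

**Tracking $G$.** Take a binary tree of depth $D$ with leaf set $V$, and identify each node with the set $U$ of its leaves. Each node stores a value, initially $G(U)$. Initialization counts as opening every node.

After each selection, visit the root. A visit to $U$ evaluates $G(U\mid S_j)$. A visited leaf stores this value. A visited internal node is *opened* if it contains the region just selected, or if its value exceeds the stored one by more than $\delta$. An opened node stores the new value and visits both children.

Call the current value minus the stored value the *excess* of a node. We claim that, after each round of visits, an internal node of depth $h$ has excess at most $(h+1)\delta$, and a leaf of depth $h$ has excess at most $h\delta$.

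The root is always opened, so its excess is zero. Let $U$ have depth $h\ge1$, and let its parent $U'$ have been opened last at time $u$. No region of $U'$ has been selected since then. The value of $U$ has therefore grown since time $u$ by

$$I_G(S_j\setminus S_u,U\setminus S_u\mid S_u)\le I_G(S_j\setminus S_u,U'\setminus S_u\mid S_u).$$

The right side is the excess of $U'$, which is at most $h\delta$ by induction. After the visit at time $u$, the excess of $U$ was at most $\delta$, and it was zero if $U$ is a leaf. This proves the claim.

Consequently the value $c_e$ stored at an unselected leaf satisfies $c_e\le G(e\mid S_j)\le c_e+\eta$.

At most $mD$ openings occur because a node contains the region just selected. Each other opening of $U$ after initialization accounts for more than $\delta$ of the left side of (3), taken with $M=G$ and $T_0=\emptyset$. Nodes of one depth are disjoint and $W\le F(V)$. So there are at most $DF(V)/\delta=2mD^2/\varepsilon$ such openings, each costing $O(1)$ evaluations.

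**Tracking $H$.** We use lazy evaluation [5, 6]. Keep upper bounds $h_e\ge H(e\mid S_j)$, initially $H(e)$. Take the unselected $e$ maximizing $c_e+h_e$, and select it if $H(e\mid S_j)\ge(1-\varepsilon)h_e-\eta$. Otherwise set $h_e=H(e\mid S_j)$ and repeat.

A rejection requires $h_e>\eta$ and multiplies $h_e$ by at most $1-\varepsilon$. Each region is therefore rejected $O(\varepsilon^{-1}\log m)$ times. The selected region $e$ satisfies

$$F(e\mid S_j)\ge(1-\varepsilon)(c_e+h_e)-\eta\ge(1-\varepsilon)\max_{e'\notin S_j}F(e'\mid S_j)-2\eta,$$

which is (2). If $H=0$, the selected region maximizes $c_e$, so $r_j\le\eta$. ∎

## Appendix C. Proofs of the Lower Bounds

We use the standard fact that $F$ is supermodular exactly when all second differences $I_F(a,b\mid S)$ are nonnegative, and submodular exactly when they are all nonpositive.

### C.1 Proof of Theorem 4.1

**A counting argument.** Suppose a score depends on independent Bernoulli$(1/u)$ coins, and each evaluation reveals at most one coin. After the algorithm finishes, reveal the coins of its prefixes too. Let $Q$ be the total number of revealed coins.

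Call a step a *lottery* if it selects one of more than $u/2$ candidates, each of whose gain is a common value plus its own coin. Suppose different lotteries use different coins, and at least $n$ steps are lotteries or certainly have regret at least one. Then

$$\mathbb E\,\mathrm{Reg}_m\ge\frac15\Big(n-\frac{5\,\mathbb EQ}{u}\Big).\tag{9}$$

To see this, note that at most $4Q/u$ lotteries have $u/4$ or more revealed coins. The expected number of revealed ones is $\mathbb EQ/u$, which bounds the expected number of lotteries that select a one. Every other lottery selects a zero and has more than $u/4$ unrevealed coins. Given the transcript, one of these equals one with probability at least $1-\exp(-1/4)>1/5$, and then the step has regret at least one.

Let $s$ be the largest even integer at most $\min\{m/2,1/(25\varepsilon)\}$, so that $s\ge40$. Write $q$ for the expected number of evaluations on the random scores below.

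**Supermodular scores.** Form disjoint blocks $B_1,B_2,\dots$ of size $s$, covering $m'=s\lfloor m/s\rfloor\ge m/2$ regions. For each nonempty proper subset $A$ of a block, let $\xi(A)$ be a Bernoulli$(1/s)$ coin. Set $\xi=0$ on the empty set and on whole blocks. Define

$$g(A)=|A|^2+|A|+\xi(A),\qquad F(T)=\sum_i\mathbf 1[B_1\cup\dots\cup B_{i-1}\subseteq T]\;g(T\cap B_i).$$

Within a block, $g$ has gains at least one and second differences at least $2-2=0$. Each summand of $F$ thus has nonnegative, nondecreasing gains. So $F$ is monotone supermodular, and $F(V)=m'(s+1)$. An evaluation depends only on the coin of the first incomplete block.

Consider the $m'$ steps that select a block region. A step that selects beyond the first incomplete block gains zero and has regret at least one. A step within that block is a lottery with $u=s$, unless at most $s/2$ of the block's regions remain. At most $m'/2$ steps are of this last kind.

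If $q\le m's/40$, then (9) with $n=m'/2$ and $\mathbb EQ\le q+m'$ gives $\mathbb E\,\mathrm{Reg}_m\ge m'/20>\varepsilon F(V)$.

**Submodular scores.** Let $\xi(T)$ be a Bernoulli$(1/m)$ coin for $1\le|T|\le s$, and zero otherwise. Define

$$F(T)=2\sum_{i=0}^{|T|-1}(s+1-i)_++\xi(T).$$

At sets of size at most $s$, the first term has gains at least $2$ and second differences $-2$. Hence $F$ is monotone submodular, with $F(V)=(s+1)(s+2)\le2s^2$. The first $s$ steps are lotteries with $u=m$.

If $q\le ms/40$, then (9) with $n=s$ and $\mathbb EQ\le q+s$ gives $\mathbb E\,\mathrm{Reg}_m\ge3s/20>\varepsilon F(V)$.

In both cases the regret guarantee forces $q=\Omega(ms)$ on average, and hence on some score. ∎

### C.2 Proof of Theorem 4.2(a)

Let $V=\{1,\dots,m\}$. Choose $T^*=\{1,\dots,j\}+e$ uniformly among the $\binom m2$ choices with $j\ge0$ and $e>j+1$. Set

$$G(T)=\operatorname{pre}(T)+2\cdot\mathbf 1[T=T^*]+2(|T|-j-1)_+,\qquad H(T)=2\min(|T|,j+1).$$

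The indicator term has negative second differences only at base sets of size $j$, and negative gains only at $T^*$. These values equal $-2$, and the last term of $G$ offsets them. So

$$F(T)=G(T)+H(T)=\operatorname{pre}(T)+2|T|+2\cdot\mathbf 1[T=T^*]$$

is hybrid, and $F(V)=3m$.

At $\{1,\dots,i\}$ with $i<j$, region $i+1$ has gain $3$ and all others have gain $2$. At $\{1,\dots,j\}$, region $e$ has gain $4$ and all others have gain at most $3$. Inequality (2) demands gains of at least $2.4$ and $3.3$, respectively. A valid ordering must therefore begin $1,\dots,j,e$, which identifies $T^*$.

Fix the algorithm's randomness and run it, for at most its budget of $q$ evaluations, on $\operatorname{pre}(T)+2|T|$. It can succeed only if $T^*$ is among the evaluated sets or is the set identified by the output of this run. Hence $q+1\ge\frac23\binom m2$. ∎

### C.3 Proof of Theorem 4.2(b)

Let $V=\{1,\dots,m\}$, $A=\{1,\dots,m/2\}$, $B=V\setminus A$ and $t=4\lceil8\ln m\rceil$. Independently choose a uniform $j\in\{0,\dots,m/2-1\}$ and a uniform ordering $c_1,\dots,c_{m/2}$ of $B$. Define the trail

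$$\sigma=(1,\dots,j,\ c_1,\dots,c_{m/4},\ j+1,\dots,m/2),$$

and let $C$ consist of the $m/4$ regions not on it. Following [15], take the monotone submodular function

$$g(D)=\min\{t,\ |D\setminus C|+\min(|D\cap C|,3t/4)\}.$$

Let $\chi_0$ be the indicator of the sets $\{1,\dots,i\}$ with $1\le i\le m/2$. Let $\chi_1$ be the indicator of the prefixes of $\sigma$ longer than $j$. Define

$$F(T)=t-g(V\setminus T)+m^{-3}\big(2|T|^2+\chi_0(T)+2\chi_1(T)\big).$$

The function $\chi_0+2\chi_1$ takes values in $[0,2]$, so the expression in parentheses is monotone supermodular. So is $t-g(V\setminus T)$, and hence so is $F$.

**Greedy follows the trail.** At a proper prefix of $\sigma$, the term $t-g(V\setminus T)$ gives all remaining trail regions the same nonnegative gain, and gives regions of $C$ gain zero. The term $\chi_0+2\chi_1$ strictly favors the next region of $\sigma$. Once the trail is complete, $F\ge t/4$. The AUC of greedy is therefore at least $t/16$.

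**The algorithm misses the trail.** Consider the fixed function

$$F_0(T)=(t-|V\setminus T|)_++m^{-3}\big(2|T|^2+\chi_0(T)\big).$$

For a fixed $T$, there are two ways in which $F(T)$ can differ from $F_0(T)$.

- *The event $\chi_1(T)=1$.* If $1\le|T\cap B|<m/4$, this determines both $j$ and an initial set of the $c_i$. These are independent events of probability at most $2/m$ each. If $|T\cap B|=m/4$, the probability is at most $\binom{m/2}{m/4}^{-1}$. Otherwise it is zero. In all cases it is at most $4/m^2$.
- *The event $g(D)\ne\min(t,|D|)$, where $D=V\setminus T$.* Fix a $t$-element subset or superset $D'$ of $D$. The event requires $|D'\cap C|>3t/4$. Hoeffding's inequality for sampling without replacement [17] says that a hypergeometric count from at most $t$ draws exceeds its mean by $z$ with probability at most $\exp(-2z^2/t)$. The mean here is at most $t/2$, so the probability is at most $\exp(-t/8)\le m^{-4}$.

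Fix the algorithm's randomness and run it on $F_0$. Apply both bounds to its at most $m^2/100$ evaluations, and the second bound to its $m$ output prefixes. With probability at least $0.9$, none of these events occurs. The run on $F$ then returns the same ordering, and its AUC is at most $(t^2+3)/m$.

This is $O(t/m)=O(\log m/m)$ times the AUC of greedy. Averaging yields a single score on which the conclusion holds with probability at least $0.9$ over the algorithm's randomness. ∎
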